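# A DIRECT PROOF OF THE NON-CONVEX CONVERGENCE RATE OF SIGNSGD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sign stochastic gradient descent (signSGD) moves each parameter by the same amount, in the direction suggested by a noisy gradient. Convergence proofs usually begin with a lemma on how well these signs agree with the true gradient. We prove the non-convex rate of Bernstein et al. (2018a) without such a lemma. The proof bounds the norm of the *observed* gradient, which on average dominates the norm of the true one. All of the noise in the run is then handled by one application of the Cauchy–Schwarz inequality. The assumptions and schedules are unchanged, and the constants are smaller than in the original theorem.

## 1 INTRODUCTION

Sign-based optimisers are cheap to communicate, and they serve as a tractable model of Adam (Kingma & Ba, 2015). The most basic is signSGD,

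$$x_{k+1}=x_k-\delta_k\,\mathrm{sign}(\bar g_k), \tag{1}$$

in which $\bar g_k$ is a mini-batch estimate of the true gradient $g_k$. Bernstein et al. (2018a) showed that on smooth non-convex functions, $N$ stochastic gradients bring the smallest gradient 1-norm along the run down to $O(N^{-1/4}\log N)$ in expectation.

Taking signs destroys unbiasedness, so their proof asks how often each sign is wrong and what each mistake costs. Later arguments are shorter. Still, all those known to us first bound the loss of alignment between the step and $g_k$ by a norm of the noise, and then estimate that norm.

**Our contribution:** we replace these two stages with a single chain of inequalities. The inner product of the sign vector with $\bar g_k$ is exactly $\|\bar g_k\|_1$, and unbiasedness gives $\mathbb E\|g_k\|_1\le \mathbb E\|\bar g_k\|_1$. What remains is one inner product between the noise and the steps. The proof has no auxiliary lemma and no case distinction, and it never mentions the sign of the true gradient.

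**Outline of paper:** Section 2 reviews existing proofs. Sections 3 and 4 give the setting and the theorem, and Section 5 compares the proofs step by step. The complete proof is in Appendix A.

## 2 RELATED WORK

Throughout, $e=\bar g-g$ denotes the gradient noise.

**Counting sign errors:** Bernstein et al. (2018a;b) decompose each step using indicators of wrong signs, whose probabilities they bound by the inequalities of Markov and Jensen. The same decomposition appears in Tao et al. (2026). Markov's inequality can be skipped, because a wrong sign forces $|g_i|\le|e_i|$ and hence

$$g^T\mathrm{sign}(\bar g)\ \ge\ \|g\|_1-2\|e\|_1. \tag{2}$$

See, for example, Jiang et al. (2026, equation B.8).

**Linear minimisation oracles:** Reddi et al. (2016, Theorem 2) analyse stochastic Frank–Wolfe by comparing the direction taken with the noiseless direction. They then apply Cauchy–Schwarz and a diameter bound. This argument adapts to signSGD, since a sign vector maximises a linear function over a cube. Related analyses cover normalised SGD (Cutkosky & Mehta, 2020) and general norms (Kovalev, 2025).

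**Closest work:** Naganuma et al. (2026, Lemma 3.1) give an alignment lemma for unbiased steepest descent in any norm. For signSGD at a fixed iterate it reads

$$\mathbb E\big[g^T\mathrm{sign}(\bar g)\big]\ \ge\ \|g\|_1-\mathbb E\|e\|_1. \tag{3}$$

They combine it with a separate bound on $\mathbb E\|e\|_1$. This already removes the factor two in front of the noise, so we do not claim that improvement as new.

**Standard ingredients:** telescoping the smoothness inequality is the usual approach to non-convex rates (Ghadimi & Lan, 2013). Splitting off an inner product between noise and step is also familiar (Lan, 2012; Reddi et al., 2016). Our contribution lies in arranging these ingredients so that no alignment lemma is needed.

## 3 ASSUMPTIONS

We adopt the setting of Bernstein et al. (2018a). The objective is $f:\mathbb R^d\to\mathbb R$, with gradient $g(x)$.

**Assumption 1** (Lower bound). *There is a constant $f^*$ with $f(x)\ge f^*$ for all $x$.*

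**Assumption 2** (Smoothness). *For all $x$ and $y$,*

$$\big|f(y)-f(x)-g(x)^T(y-x)\big|\le \frac L2\|y-x\|_2^2 .$$

Remark: only the resulting upper bound on $f(y)$ is used.

**Assumption 3** (Stochastic gradients). *Each oracle call at $x$ returns an independent estimate $\hat g(x)$ with $\mathbb E[\hat g(x)]=g(x)$ and $\mathrm{Var}(\hat g(x)_i)\le\sigma^2$ for $i=1,\dots,d$.*

Remark: variances of independent estimates add, so the mean of $n$ calls is unbiased with mean squared Euclidean error at most $d\sigma^2/n$. Nothing else about the oracle is used.

## 4 NON-CONVEX CONVERGENCE RATE OF SIGNSGD

In words, the theorem says that a run of $K$ steps, costing about $K^2/2$ oracle calls, is expected to pass a point with gradient 1-norm $O(\log K/\sqrt K)$.

Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $H_K=1+\frac12+\dots+\frac1K$. As in the original proof, $N_K=n_0+\dots+n_K$ counts the oracle calls through step $K$. The value of $\mathrm{sign}(0)$ may be any fixed number in $[-1,1]$.

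---

**Algorithm 1** signSGD

Given $x_0$, for $k=0,\dots,K-1$:

1. Let $\bar g_k$ be the mean of $n_k$ oracle calls at $x_k$.
2. Set $x_{k+1}=x_k-\delta_k\,\mathrm{sign}(\bar g_k)$, taking signs componentwise.

---

**Theorem 1** (Rate of signSGD). *Let Assumptions 1–3 hold, fix $\delta>0$, and run Algorithm 1 with*

$$\delta_k=\frac{\delta}{\sqrt{k+1}},\qquad n_k=k+1 .$$

*Then for every $K\ge1$,*

$$\mathbb E\Big[\min_{0\le k\le K-1}\|g_k\|_1\Big]\le\frac1{\sqrt K}\left[\frac{f_0-f^*}{\delta}+dH_K\Big(\sigma+\frac{\delta L}2\Big)\right]. \tag{4}$$

*In particular, for $K\ge2$ (so that $N_{K-2}>0$),*

$$\Big(\mathbb E\Big[\min_{0\le k\le K-1}\|g_k\|_1\Big]\Big)^2\le\frac1{\sqrt{N_{K-2}}}\left[\frac{f_0-f^*}{\delta}+d\big(2+\log(2N_{K-1})\big)(\sigma+\delta L)\right]^2. \tag{5}$$

Inequality (5) is Theorem 1 of Bernstein et al. (2018a).

The idea of the proof in Appendix A is as follows. Judging by the gradient it sees, the algorithm predicts that step $k$ will lower the objective by $\delta_k\|\bar g_k\|_1$. On average this prediction is at least $\delta_k\|g_k\|_1$, so it is enough to bound the total predicted progress.

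Real progress cannot exceed $f_0-f^*$, and any excess in the prediction is due to curvature or noise. Over the whole run, the squared step lengths sum to at most $d\delta^2H_K$, and the squared noise lengths sum to at most $d\sigma^2H_K$ in expectation. Curvature contributes at most $L/2$ times the first quantity. Noise contributes at most the geometric mean of the two. These are the three terms of (4).

## 5 COMPARING THE PROOF TO EARLIER ONES

When applied to Theorem 1, all of the arguments share smoothness, the mini-batch variance, telescoping and a harmonic sum. The table lists what each needs in addition. A *moment step* bounds the expected size of the noise by the square root of its second moment. For (3), we count the shortest derivation we know.

| Route | Intermediate result | Additional steps |
|---|---|---|
| Bernstein et al. | Probability of a wrong sign | Split by sign agreement; wrong sign implies large noise; Markov; moment step |
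| Pointwise | Inequality (2) | Split by sign agreement; wrong sign implies large noise; moment step |
| Frank–Wolfe | Comparison with the noiseless direction | Optimality of the direction; Cauchy–Schwarz; diameter bound; moment step |
| Dual norm | Inequality (3) | Convexity of the norm; Hölder; moment step |
| This paper | None | Convexity of the norm; Cauchy–Schwarz |

The saving over the dual norm route is modest. We share its convexity step, and one Euclidean inequality replaces both the $\ell_1$–$\ell_\infty$ duality and the componentwise noise estimate.

The proof also uses less about the sign, so it does not contain (2) or (3) in disguise. It remains valid when the sign is replaced by any measurable map $Q$ satisfying[^1]

$$v^TQ(v)\ge\|v\|_1,\qquad \|Q(v)\|_2^2\le d. \tag{6}$$

Neither (2) nor (3) follows from these properties. For example, $Q(v)=\sqrt d\,v/\|v\|_2$, with $Q(0)=0$, satisfies (6). Take $d=100$, $g=(1,\dots,1)$ and $e=\pm(10,0,\dots,0)$ with equal probability. Then $g^TQ(\bar g)$ is $10\sqrt{55}$ or $10\sqrt{45}$. Both values are below $75$, whilst the right-hand sides of (2) and (3) are $80$ and $90$.

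[^1]: For bounded $Q$, all expectations remain finite. Each $x_k$ is bounded, hence so is $f_k$, and Assumptions 1 and 2 give $\|g_k\|_2^2\le2L(f_k-f^*)$.

## 6 DISCUSSION

The bias of the sign never has to be estimated, because the step is paired with the same vector that produced it. The map $v\mapsto\mathrm{sign}(v)$ is discontinuous, but $v\mapsto v^T\mathrm{sign}(v)$ is convex, and unbiased noise cannot decrease the mean of a convex function.

This observation applies to other updates. Adam with its averaging turned off and $\epsilon>0$ uses $Q(v)_i=v_i/(|v_i|+\epsilon)$. Here $\|Q(v)\|_2^2\le d$, and

$$\psi(v)=v^TQ(v)=\sum_i \frac{v_i^2}{|v_i|+\epsilon}$$

is convex, since each summand has the increasing derivative $\mathrm{sign}(v_i)\big(1-\epsilon^2/(|v_i|+\epsilon)^2\big)$. Appendix A therefore proves (4) for this method too, with $\psi$ in place of the 1-norm throughout.

## 7 CONCLUSION

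Beyond the standard descent argument, the non-convex rate of signSGD needs only convexity of the 1-norm and one use of Cauchy–Schwarz. The convexity step relies on the vector inside the sign being unbiased. Momentum breaks this property, and it would be interesting to find an equally short treatment of that case.

## A PROVING THE CONVERGENCE RATE

*Proof of Theorem 1.* Sums and minima run over $0\le k\le K-1$. Each $x_k$ takes finitely many values, so all expectations below are finite.

Let $h_k=\delta_k\,\mathrm{sign}(\bar g_k)$ be the step and $e_k=\bar g_k-g_k$ the noise. The schedules and Assumption 3 give

$$\sum_k\|h_k\|_2^2\le d\delta^2H_K,\qquad \mathbb E\sum_k\|e_k\|_2^2\le d\sigma^2H_K. \tag{7}$$

Assumption 2 gives $g_k^Th_k\le f_k-f_{k+1}+\frac L2\|h_k\|_2^2$. Summing over $k$ and using $f_K\ge f^*$,

$$\sum_k g_k^Th_k\le f_0-f^*+\frac L2\,d\delta^2H_K. \tag{8}$$

Therefore

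$$
\begin{aligned}
\delta\sqrt K\;\mathbb E\min_k\|g_k\|_1
&\le \mathbb E\sum_k\delta_k\|g_k\|_1
&&\text{since }\delta_k\ge\delta/\sqrt K\\
&\le \mathbb E\sum_k\delta_k\|\bar g_k\|_1
&&\text{convexity, as } g_k=\mathbb E[\bar g_k\mid x_k]\\
&=\mathbb E\sum_k g_k^Th_k+\mathbb E\sum_k e_k^Th_k
&&\text{since }\delta_k\|\bar g_k\|_1=\bar g_k^Th_k\\
&\le f_0-f^*+\frac L2\,d\delta^2H_K+d\sigma\delta H_K
&&\text{(8), and Cauchy–Schwarz with (7).}
\end{aligned}
$$

Cauchy–Schwarz is applied to the inner product $\langle e,h\rangle=\mathbb E\sum_k e_k^Th_k$, which requires no independence between $e$ and $h$. Dividing by $\delta\sqrt K$ gives (4).

To obtain (5), square (4) and use $N_{K-2}=K(K-1)/2\le K^2$ together with $H_K\le1+\log K\le 2+\log(2N_{K-1})$. $\square$

## B MOVING THE SQUARE INSIDE THE EXPECTATION

This appendix is not needed for Theorem 1. We show that the right-hand side of (5) also bounds the larger quantity $\mathbb E[\min_k\|g_k\|_1^2]$, which is the form in which SGD rates are usually stated.

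*Proof.* Let $Z=(\sum_k\|e_k\|_2^2)^{1/2}$. Repeat the chain of Appendix A without expectations, replacing the convexity step by $\|g_k\|_1\le\|\bar g_k\|_1+\|e_k\|_1$. By Cauchy–Schwarz, each of $\sum_k\delta_k\|e_k\|_1$ and $\sum_ke_k^Th_k$ is at most $\delta\sqrt{dH_K}\,Z$. So on every run,

$$\sqrt K\,\min_k\|g_k\|_1\le\frac{f_0-f^*}\delta+\frac{\delta L}2\,dH_K+2\sqrt{dH_K}\,Z .$$

By (7), $\mathbb E Z^2\le d\sigma^2H_K$. The triangle inequality for the root mean square then gives

$$\mathbb E\Big[\min_k\|g_k\|_1^2\Big]\le\frac1K\left[\frac{f_0-f^*}\delta+dH_K\Big(2\sigma+\frac{\delta L}2\Big)\right]^2 .$$

The claim follows from $\sqrt{N_{K-2}}\le K$ and $2H_K\le2+\log K^2\le2+\log(2N_{K-1})$. $\square$
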